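\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\title{Dimension-free Poincar\'e and Bramble--Hilbert inequalities for maps of convex domains into Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We join two independent points of a convex domain by a random path that is uniformly distributed at every moment and whose mean speed is at most $\pi$ times the circumradius, in every dimension. The construction yields a version of Pisier's Gaussian inequality for all log-concave measures. It also gives Poincar\'e and Bramble--Hilbert inequalities for maps into any Banach space, with constants independent of the dimension, the exponent $p$, the target and the shape of the domain.
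\end{abstract}

\section{Introduction}
In 1970, J. H. Bramble and S. R. Hilbert proved the lemma that bounds the error of polynomial approximation by a highest-order Sobolev seminorm \cite{bh}. Its later versions \cite{ds,verfurth,dl} were designed for a fixed, small dimension $m$. The lemma is now also used to bound residuals of physics-informed neural networks (PINNs) \cite{djm}. These networks are often applied with large $m$, where the dependence of the constants on $m$ decides whether a bound says anything.

In \cite{gz}, J. Gao and Y. Zakharian developed PINN estimates in non-Hilbert spaces and proved an $L^p$ version of the lemma. Following R. Verf\"urth \cite{verfurth}, they applied a scalar Poincar\'e inequality once for each derivative. Scalar inequalities on convex domains are dimension-free \cite{pw,ad,cw}. However, the resulting constant of order $\sigma$ contains the factor $(\sigma!)^{1/p}$ when $m\ge\sigma$, and the right-hand side sums over all partial derivatives. Taylor's formula in $L^\infty$ has the factor $1/\sigma!$ and involves only the operator norm of $D^\sigma u$. As we show, a bound of this form in $L^p$ follows from a single Poincar\'e inequality, provided that it holds for maps into a space with a supremum norm.

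For general Banach targets, much less is known than for scalars. The slicing of \cite{pw} preserves one scalar constraint and does not apply. Integration along straight segments loses a factor of order $2^m$, as in the segment inequality of J. Cheeger and T. Colding \cite{cc}. G. Pisier \cite{pisier} proved an inequality for all targets and the Gaussian measure, using rotation invariance. There are analogues for the discrete cube \cite{ivv} and other product spaces \cite{semigroup}. Combining Pisier's inequality with the Lipschitz transport of \cite{ms} covers convex domains, but loses $\sqrt m$. For Hilbert targets and $p=2$, a dimension-free bound follows from the work of B. Klartag \cite{klartag}. We know of no earlier one for general targets on general convex domains.

Thus, we address the following questions.
\begin{enumerate}
\item What replaces the Gaussian rotation for a log-concave measure without symmetries?
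\item Does every convex domain satisfy a Poincar\'e inequality for all Banach targets with a universal constant?
\item Does Taylor's remainder estimate hold in $L^p$ uniformly in $m$, and what does it give for PINN residuals?
\end{enumerate}

Subsection \ref{paths} answers the first question by constructing a random path with constant marginal law and independent endpoints (Theorem \ref{thpath}). The construction combines the moment metric \cite{klartag,kolesnikov} with Bismut's formula. Subsection \ref{conseq} deduces a Pisier inequality, a segment inequality and a bound for incompressible flows.

Subsection \ref{poinc} and section \ref{resid} answer the other two. For a convex domain $\Omega\subset\R^m$ of diameter $d$, any $1\le p\le\infty$ and a map $u$ into any Banach space, we obtain the following, with derivatives measured in the operator norm.
\begin{itemize}
\item (Poincar\'e inequality)
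\[ \|u-u_\Omega\|_p\le 3.23\,d\,\|Du\|_p. \]
\item (Bramble--Hilbert lemma) For the averaged Taylor polynomial $\mathcal P_\sigma u$ of degree less than $\sigma$,
\[ \|u-\mathcal P_\sigma u\|_p\le 3.23\,\frac{d^{\sigma}}{(\sigma-1)!}\,\|D^\sigma u\|_p. \]
\end{itemize}
The constants remain dimension-free if $\R^m$ carries an $\ell_q$ norm, $1\le q<\infty$. For an arbitrary norm we lose one factor of order $\ln m$. Section \ref{sharp} shows how close the estimates are to optimal.

\section{Preliminary}
In this section, we attach a diffusion to a log-concave measure and compare the gradient of its heat kernel with a Gaussian vector.

Let $|\cdot|$ be the Euclidean norm and $I$ the identity matrix. Symmetric matrices are ordered as quadratic forms. By $G$ we denote a standard Gaussian vector in $\R^m$, independent of all other random variables. The covariance matrix of a measure $\mu$ is $\Sigma$.

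\subsection{Regular measures and the moment metric}
\begin{definition}
A probability measure $\mu=e^{-V}dx$ on $\R^m$ is \emph{regular} if its barycenter is $0$, $V$ is smooth, and $aI\le D^2V\le bI$ for some $0<a\le b$.
\end{definition}

The potential below exists in far greater generality \cite{ck}. We include a proof because we need two-sided bounds.

\begin{statement}\label{moment}
For a regular $\mu$, there is a smooth $\psi$ with $b^{-1}I\le D^2\psi\le a^{-1}I$ such that $\nabla\psi$ pushes $e^{-\psi}dz$ forward to $\mu$. In particular,
\begin{equation}\label{ma}
\ln\det D^2\psi=-\psi+V(\nabla\psi).
\end{equation}
\end{statement}
\begin{proof}
We use Caffarelli's contraction theorem \cite{caffarelli,kolcontr}: if $D^2W_0\le\alpha I$ and $D^2W_1\ge\beta I$ with $\alpha,\beta>0$, then the Brenier map between the probability densities $e^{-W_0}$ and $e^{-W_1}$ is $\sqrt{\alpha/\beta}$-Lipschitz.

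Let $\mathcal K$ consist of all $\varphi\in C^{1,1}$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $b^{-1}I\le D^2\varphi\le a^{-1}I$. This set is convex and compact in $C^1_{loc}$. For $\varphi\in\mathcal K$, let $F$ be the Brenier map from the normalization of $e^{-\varphi}$ to $\mu$. Then $F$ is $a^{-1}$-Lipschitz and $F^{-1}$ is $b$-Lipschitz. Hence $F$ has a unique zero $z_0$, and $F(\cdot+z_0)=\nabla\tilde\varphi$ with $\tilde\varphi\in\mathcal K$. Since $\int Fe^{-\varphi}dz=0$, the points $z_0$ are bounded uniformly in $\varphi$. Compactness and uniqueness of Brenier maps then show that $\varphi\mapsto\tilde\varphi$ is continuous.

By the Schauder--Tychonoff theorem, $F=\nabla\varphi(\cdot-z_0)$ for some $\varphi\in\mathcal K$. As $\int\nabla\varphi\, e^{-\varphi}dz=0$ too,
\[ 0=\int\big(\nabla\varphi(z)-\nabla\varphi(z-z_0)\big)\cdot z_0\,e^{-\varphi}dz\ge \frac{|z_0|^2}{b}\int e^{-\varphi}dz. \]
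So $z_0=0$, and we take $\psi=\varphi+\mathrm{const}$. Smoothness follows from interior regularity for strictly convex solutions of (\ref{ma}) and Schauder estimates.
\end{proof}

\begin{definition}
Put $\tau(x):=D^2\psi(z)$, where $x=\nabla\psi(z)$. The \emph{moment metric} $g$ has the matrix $D^2\psi$ in the coordinates $z$, and so the matrix $\tau^{-1}$ in the coordinates $x$.
\end{definition}

This metric is complete, since $\tau$ is bounded. In the coordinates $x$, its gradient is $\grad f=\tau\nabla f$. Let $L$ be the weighted Laplacian of $(\R^m,g,\mu)$ and $\mathrm{Ric}_\mu$ its Bakry--\'Emery tensor. Let $P_t=e^{tL}$, and let $X_t$ be the diffusion with generator $L$ started at $x$.

In the next lemma, properties 1, 2 and 4 are due to Klartag \cite{klartag} (see also \cite{fathi}), and property 3 to A. Kolesnikov \cite{kolesnikov}. We reproduce their short proofs in our setting. Property 5 is needed only for non-Euclidean norms.

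\begin{lemma}\label{props}
For a regular $\mu$, the following properties hold.
\begin{enumerate}
\item $Lf=\tr(\tau D^2f)-x\cdot\nabla f$, and $\int\tau\,d\mu=\Sigma$.
\item $L\tau+\tau\ge0$, where $L$ acts entrywise.
\item $\mathrm{Ric}_\mu\ge\frac12 g$.
\item $\tr\tau\le 2P_{\ln2}\big(|\cdot-c|^2\big)$ for every $c\in\R^m$.
\item For every $\theta\in\R^m$ and $\ell(x)=\theta\cdot x$,
\[ \sqrt{\tau\theta\cdot\theta}\le 7\int_0^\infty\tfrac12e^{-t/2}P_t|\ell|\,dt. \]
\end{enumerate}
\end{lemma}
\begin{proof}
We first work in the coordinates $z$ and sum over repeated indices. Let $H=D^2\psi$, with inverse $(H^{ij})$. By (\ref{ma}),
\[ Lf=e^{\psi}\partial_i(e^{-\psi}H^{ij}\partial_jf)=H^{ij}\partial_{ij}f-V_i(\nabla\psi)\partial_if. \]
Differentiating (\ref{ma}) once and twice, we get
\begin{equation}\label{ident}
Lx_k=-x_k,\qquad LH=A+B-H,
\end{equation}
where $A=H\,D^2V(\nabla\psi)\,H\ge0$ and $B_{kl}=\tr(H^{-1}\partial_kH\,H^{-1}\partial_lH)$ is a Gram matrix. Also, $g(\grad x_k,\grad x_l)=H_{kl}$. This gives the formula for $L$ and property 2. Integrating $x_kLx_l$ by parts gives $\int\tau\,d\mu=\Sigma$.

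The Christoffel symbols are $\frac12H^{kl}\psi_{ijl}$, so the Riemannian Hessian of $x_k$ is $\frac12\partial_kH$. Since $\grad x_k=\partial/\partial z_k$, Bochner's formula for the functions $x_k$ reads
\[ \tfrac12LH+H=\tfrac14B+\mathrm{Ric}_\mu. \]
Thus $\mathrm{Ric}_\mu=\frac12H+\frac12A+\frac14B$, which proves property 3.

By property 1, $e^tX_t$ is a martingale with covariation $2\int_0^te^{2s}\tau(X_s)ds$. By property 2 and the boundedness of $\tau$, we have $e^s\E\tau(X_s)\ge\tau(x)$. Therefore $e^{2t}\mathrm{Cov}(X_t)\ge2(e^t-1)\tau(x)$. Taking traces at $t=\ln2$ proves property 4.

For property 5, let $\theta\ne0$, $h=H\theta\cdot\theta$ and $M=H^{-1/2}(\partial_\theta H)H^{-1/2}$. Then
\[ |\grad h|_g^2=|MH^{1/2}\theta|^2\le h\tr M^2=h\,B\theta\cdot\theta. \]
Hence $Lh\ge-h+|\grad h|_g^2/h$ by (\ref{ident}). For $\rho=\sqrt h$ and $r=|\grad\rho|_g$, this means $\rho L\rho\ge r^2-\rho^2/2$. Put $W=\sqrt{\ell^2+\rho^2}$. Since $L\ell=-\ell$ and $|\grad\ell|_g=\rho$,
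\begin{align*}
WLW&=\ell L\ell+\rho L\rho+\frac{|\rho\grad\ell-\ell\grad\rho|_g^2}{W^2}\\
&\ge-\ell^2-\frac{\rho^2}2+r^2+\frac{(\rho^2-|\ell|r)^2}{W^2}.
\end{align*}
By the Cauchy--Schwarz inequality, the last two terms sum to at least $\rho^4/(\rho^2+2\ell^2)\ge\rho^2-2\ell^2$. Consequently,
\[ LW\ge\frac W2-\frac{7\ell^2}{2W}\ge\frac W2-\frac72|\ell|. \]
The function $W$ has linear growth, and $X_t$ has bounded second moments. It\^o's formula for $e^{-t/2}W(X_t)$ and the limit $t\to\infty$ give $W\le\frac72\int_0^\infty e^{-t/2}P_t|\ell|\,dt$. Finally, $\rho\le W$.
\end{proof}

\subsection{Score of the heat kernel}
Let $p_t(x,y)$ be the kernel of $P_t$ with respect to $\mu$. It is smooth, positive and symmetric.

\begin{definition}
The \emph{score} is the vector $S_t(x,y):=\tau(x)\nabla_x\ln p_t(x,y)\in\R^m$.
\end{definition}

\begin{lemma}\label{score}
Let $\mu$ be regular and $c(t)=(2(e^t-1))^{-1/2}$. For every $t>0$, every $x$ and every convex $\Phi:\R^m\to[0;\infty)$,
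\[ \int\Phi(S_t(x,y))\,p_t(x,y)\,d\mu(y)\le\E\,\Phi\big(c(t)\tau(x)^{1/2}G\big). \]
\end{lemma}
\begin{proof}
The columns of $\tau(x)^{1/2}$ form a $g$-orthonormal frame at $x$. We apply Bismut's formula, which holds on a complete weighted manifold with $\mathrm{Ric}_\mu$ bounded below; see \cite{el} and \cite[Section 2.2]{wang}. For $f\in C_c^\infty$ and $k\in C^1([0;t])$ with $k(0)=0$ and $k(t)=1$, it states that
\[ \grad P_tf(x)=\tau(x)^{1/2}\,\E[f(X_t)N],\qquad N=\frac1{\sqrt2}\int_0^tk'(s)Q_s^{T}d\beta_s. \]
Here $\beta$ is the Brownian motion driving the horizontal lift of $X$. The adapted matrices $Q_s$ solve $Q_s'=-\mathrm{Ric}_\mu Q_s$, $Q_0=I$, in the moving frame. Since $f$ is arbitrary,
\[ S_t(x,X_t)=\tau(x)^{1/2}\,\E[N\mid X_t]. \]

Property 3 gives $\|Q_s\|\le e^{-s/2}$. Take $k'(s)=e^s/(e^t-1)$ and an independent Brownian motion $\tilde\beta$, and put
\[ \tilde N=\frac1{\sqrt2}\int_0^tk'(s)\big(e^{-s}I-Q_s^TQ_s\big)^{1/2}d\tilde\beta_s. \]
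The martingale with terminal value $N+\tilde N$ has deterministic covariation. Hence $N+\tilde N$ is a centered Gaussian vector with covariance
\[ \frac12\int_0^tk'(s)^2e^{-s}ds\;I=c(t)^2I. \]
Also, $\E[\tilde N\mid\beta]=0$. So $S_t(x,X_t)$ is a conditional expectation of $\tau(x)^{1/2}(N+\tilde N)$, and Jensen's inequality completes the proof.
\end{proof}

\section{Poincar\'e inequalities in Banach spaces}
This section constructs the paths and derives the first-order inequalities from them.

Let $Y$ be a real Banach space, and let $\Omega\subset\R^m$ be a bounded convex domain with Euclidean circumradius $R$. We write $u_\Omega$ for the mean of $u$. The norm $\|\cdot\|_p$ is the $L^p$ norm for the uniform probability measure on $\Omega$.

\subsection{Mixing paths}\label{paths}
\begin{theorem}\label{thpath}
Let $\mu$ be a log-concave probability measure on $\R^m$. There exist a random path $\gamma\in H^1((0;1);\R^m)$ and a random pair $(\xi,\T)$, where $\xi$ has law $\mu$ and $\T\ge0$ is a symmetric matrix, with the following properties.
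\begin{enumerate}
\item $\gamma(s)$ has law $\mu$ for every $s\in[0;1]$, and $\gamma(0)$, $\gamma(1)$ are independent.
\item For every continuous $\Psi:\R^m\times\R^m\to[0;\infty)$ that is convex in the second variable,
\begin{equation}\label{main}
\E\int_0^1\Psi(\gamma,\gamma')\,ds\le\E\,\Psi\Big(\xi,\frac{\pi}{\sqrt2}\T^{1/2}G\Big).
\end{equation}
\item $\E\T\le\Sigma$.
\item If $\mu$ is supported in $\overline\Omega$ and has barycenter $\bar x$, then almost surely $\tr\T\le2R^2$ and, for all finite families $\theta_i\in\R^m$,
\[ \sum_i\sqrt{\T\theta_i\cdot\theta_i}\le7\max_{x\in\overline\Omega}\sum_i|\theta_i\cdot(x-\bar x)|. \]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Regular measures.} Let $\mu$ be regular and $\T=\tau(\xi)$. Property 3 holds by Lemma \ref{props}. Consider the probability measures
\[ d\Pi_t=p_t(x,y)\,d\mu(x)\,d\mu(y) \]
on $\R^{2m}$. Both marginals equal $\mu$. The curve $\Pi_t$ is weakly continuous. As $t\to0$, it tends to the diagonal coupling. As $t\to\infty$, it tends to $\mu\otimes\mu$, because $\mathrm{Ric}_\mu\ge g/2$ gives a spectral gap. For $f\in C_c^\infty(\R^{2m})$, the heat equation in $x$ gives
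\[ \frac d{dt}\int f\,d\Pi_t=-\int\nabla_xf\cdot S_t\,d\Pi_t. \]

We change time by $t(s)=-2\ln\cos(\pi s/2)$, $0\le s\le1$. Then $e^{t(s)}-1=\tan^2(\pi s/2)$ and $t'(s)=\pi\tan(\pi s/2)$, so that
\[ t'(s)\,c(t(s))=\pi/\sqrt2. \]
The curve $\Pi_{t(s)}$ solves the continuity equation with the velocity field $(v_s,0)$, where $v_s=-t'(s)S_{t(s)}$. By Lemma \ref{score} and the symmetry of $G$,
\begin{equation}\label{fixed}
\int\Psi(x,v_s(x,y))\,d\Pi_{t(s)}\le\E\,\Psi\Big(\xi,\frac\pi{\sqrt2}\T^{1/2}G\Big),\qquad 0<s<1.
\end{equation}
In particular, $\int|v_s|^2d\Pi_{t(s)}\le\frac{\pi^2}2\tr\Sigma$.

We now use the superposition principle \cite[Theorem 8.2.1]{ags}: a weakly continuous solution of the continuity equation with square-integrable velocity is the family of marginals of a random integral curve of that velocity. Denote this curve by $(\gamma(s),\eta)$. Its second component is constant. At $s=0$ we have $\gamma(0)=\eta$, and at $s=1$ the points $\gamma(1)$ and $\eta$ are independent. This proves property 1. Integrating (\ref{fixed}) in $s$ proves property 2.

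\emph{General measures.} Convolve $\mu$ with the Gaussian of covariance $I/j$, multiply by $e^{-|x|^2/j}$ and normalize. The resulting measure $\mu_j$ has a smooth potential whose Hessian lies between $\frac2jI$ and $(j+\frac2j)I$. So $\mu_j$ is a translate of a regular measure. Moreover, $\mu_j\to\mu$ weakly, together with second moments.

Let $\gamma_j,\xi_j,\T_j$ correspond to $\mu_j$. The numbers $\E\int|\gamma_j'|^2ds$ and $\E\tr\T_j$ are bounded. Hence, along a subsequence, $\gamma_j\to\gamma$ in law in $C([0;1];\R^m)$, and $(\xi_j,\T_j)\to(\xi,\T)$ in law. Property 1 passes to the limit. Fatou's lemma gives property 3 and $\gamma\in H^1$.

Suppose first that $\Psi(x,v)\le C(1+|v|)$. The right-hand sides of (\ref{main}) converge by uniform integrability. For $\delta>0$, the functional $\int_0^1(\Psi(\gamma,\gamma')+\delta|\gamma'|^2)ds$, extended by $+\infty$ outside $H^1$, is lower semicontinuous under uniform convergence by Tonelli's theorem. Letting $j\to\infty$ and then $\delta\to0$ proves (\ref{main}). A general $\Psi$ is the increasing limit of the functions
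\[ \chi_k(x)\inf_{w}\big(\Psi(x,w)+k|v-w|\big), \]
where $\chi_k\uparrow1$ are continuous compactly supported cutoffs. These functions are continuous, convex in $v$ and of linear growth, so (\ref{main}) follows by monotone convergence.

Finally, let $\mu$ be supported in $\overline\Omega$, and let $c$ be the circumcenter of $\Omega$. Property 4 of Lemma \ref{props}, Jensen's inequality and the invariance of $\mu_j$ give
\[ \E(\tr\T_j-2R^2)_+\le2\,\E\big(|\xi_j-c|^2-R^2\big)_+\to0. \]
Thus $\tr\T\le2R^2$ almost surely. The same argument with property 5 of Lemma \ref{props} proves the second bound for each fixed family $\theta_i$. It then holds simultaneously for all rational families, and by continuity for all families.
\end{proof}

\subsection{Pisier and segment inequalities}\label{conseq}
\begin{corollary}[Pisier inequality for log-concave measures]
Let $\mu$, $\xi$, $\T$ be as in Theorem \ref{thpath}. For every $u\in C^1(\R^m;Y)$ and every continuous convex $\Phi:Y\to[0;\infty)$,
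\[ \iint\Phi(u(x)-u(y))\,d\mu(x)\,d\mu(y)\le\E\,\Phi\Big(\frac\pi{\sqrt2}Du(\xi)\T^{1/2}G\Big). \]
\end{corollary}
\begin{proof}
Apply Jensen's inequality to $u(\gamma(1))-u(\gamma(0))=\int_0^1Du(\gamma)\gamma'ds$. Then use (\ref{main}) with $\Psi(x,v)=\Phi(Du(x)v)$.
\end{proof}

For the standard Gaussian measure, Pisier's inequality has $\frac\pi2Du(\xi)G$ on the right.

\begin{corollary}[Segment inequality]\label{segment}
If $\mu$ is uniform on $\Omega$, then $\gamma$ stays in $\overline\Omega$, and for every Borel $w\ge0$,
\[ \E\int_0^1w(\gamma)|\gamma'|^p\,ds\le(\pi R)^p\,w_\Omega,\qquad1\le p\le2. \]
\end{corollary}
\begin{proof}
The first claim follows from property 1 and the continuity of $\gamma$. For continuous $w$, take $\Psi=w(x)|v|^p$ and note that
\[ \E\big[|\T^{1/2}G|^p\mid\xi,\T\big]\le(\tr\T)^{p/2}\le(\sqrt2R)^p. \]
Both sides of the claim are integrals of $w$ against finite measures, so it extends to Borel $w$.
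\end{proof}

A random path whose marginals all equal $\mu$ is a generalized incompressible flow in the sense of Y. Brenier \cite{brenier}. We call $\E\int_0^1|\gamma'|^2ds$ its action.

\begin{corollary}\label{flow}
Let $\mu$ be log-concave. Every coupling of $\mu$ with itself is the law of the endpoints of a generalized incompressible flow with action at most $2\pi^2\tr\Sigma$.
\end{corollary}
\begin{proof}
Draw $(x,y)$ from the coupling and an independent point $z$ from $\mu$. Each of the pairs $(x,z)$ and $(z,y)$ has law $\mu\otimes\mu$. Join each pair by a copy of $\gamma$ conditioned on these endpoints, and run the two copies consecutively at double speed. Each half contributes at most $2\cdot\frac{\pi^2}2\tr\Sigma$.
\end{proof}

\subsection{Poincar\'e inequality}\label{poinc}
From now on, $\R^m$ carries a norm $\|\cdot\|_E$, and $d$ is the diameter of $\Omega$ in this norm. Derivatives are measured by
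\[ \|D^\sigma u(x)\|=\sup_{\|v_1\|_E,\dots,\|v_\sigma\|_E\le1}\|D^\sigma u(x)[v_1,\dots,v_\sigma]\|_Y. \]

\begin{theorem}\label{thpoinc}
For every $1\le p\le\infty$ and $u\in W^{1,p}(\Omega;Y)$,
\[ \|u-u_\Omega\|_p\le\kappa\,d\,\|Du\|_p, \]
where
\begin{enumerate}
\item $\kappa=1+\pi R/d<3.23$, if $\|\cdot\|_E$ is the Euclidean norm;
\item $\kappa=1+16\sqrt q$, if $\|v\|_E=\big(\sum_{i=1}^N|\theta_i\cdot v|^q\big)^{1/q}$ for some vectors $\theta_i$ and $1\le q<\infty$;
\item $\kappa=13+8\ln(2m+1)$, for an arbitrary norm.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $u$ is smooth (see the appendix). It suffices to prove
\begin{equation}\label{l1}
\|u-u_\Omega\|_1\le(\kappa-1)\,d\,\|Du\|_1.
\end{equation}
Indeed, $f=\|u-u_\Omega\|_Y$ is Lipschitz, with $\|Df\|\le\|Du\|$ almost everywhere. Taking the supremum over $h\ge0$ with $\|h\|_{p'}\le1$ in Lemma \ref{transport} gives $\|f\|_p\le\|f\|_1+d\|Du\|_p$.

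\emph{Case 1.} The left-hand side of (\ref{l1}) is at most $\E\|u(\gamma(1))-u(\gamma(0))\|_Y$. Corollary \ref{segment} with $w=\|Du\|$ bounds this by $\pi R\|Du\|_1$. Jung's inequality gives $R\le d/\sqrt2$.

\emph{Case 2.} Let $a_i=\sqrt{\T\theta_i\cdot\theta_i}$. Apply property 4 of Theorem \ref{thpath} to the vectors $\alpha_i\theta_i$, where $\alpha$ ranges over the unit ball of $\ell_{q'}$. This gives $\|a\|_{\ell_q}\le7d$. Hence
\[ \E\big[\|\T^{1/2}G\|_E\mid\xi,\T\big]\le(\E|G_1|^q)^{1/q}\|a\|_{\ell_q}\le7\sqrt q\,d. \]
Now use (\ref{main}) with $\Psi=\|Du(x)\|\,\|v\|_E$, and note that $7\pi/\sqrt2<16$.

\emph{Case 3.} Here we use an entropic analogue of the region growing of \cite{lr}, based on the optimal channels of rate--distortion theory. Put $\mathcal A=d\|Du\|_1$, which we may assume positive. Let $y_1,\dots,y_N$ be an $\varepsilon$-net of $u(\overline\Omega)$, and let $f_i=\|u-y_i\|_Y$. For $\beta>0$, define
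\[ J(\beta)=\min_\lambda\Big(-\ln\sum_i\lambda_ie^{-\beta f_i}\Big)_\Omega, \]
where $\lambda$ ranges over probability vectors. For a minimizer $\lambda$, put
\[ h_i=\frac{e^{-\beta f_i}}{\sum_j\lambda_je^{-\beta f_j}},\qquad
\mathcal D(\beta)=\sum_i\lambda_i(f_ih_i)_\Omega,\qquad
\mathcal H(\beta)=\sum_i\lambda_i(h_i\ln h_i)_\Omega. \]
We have $\sum_i\lambda_ih_i=1$, and minimality gives $(h_i)_\Omega=1$ whenever $\lambda_i>0$. Thus $\mathcal H=J-\beta\mathcal D\ge0$. The function $J$ is a minimum of concave functions of $\beta$, and $\mathcal D(\beta)$ is a supergradient. Therefore
\[ (J/\beta)'=-\mathcal H/\beta^2\quad\text{almost everywhere}. \]
The uniform vector $\lambda$ shows that $J(\beta)\le\ln N+\beta\varepsilon$.

Since $\|Dh_i\|\le2\beta h_i\|Du\|$, we have $d\sum_i\lambda_i\|Dh_i\|_1\le2\beta\mathcal A$. Lemma \ref{entropy} and the concavity of the logarithm give
\[ \mathcal H(\beta)\le m\ln(1+2\beta\mathcal A/m). \]
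Take $\beta_0=1/(4\mathcal A)$. Then $\mathcal H(\beta_0)\le1/2$, and integration over $(\beta_0;\infty)$ gives
\[ \mathcal D(\beta_0)\le\frac{J(\beta_0)}{\beta_0}\le\varepsilon+2\mathcal A\int_{1/(2m)}^\infty\frac{\ln(1+r)}{r^2}dr\le\varepsilon+2\mathcal A\big(1+\ln(2m+1)\big). \]

At $\beta=\beta_0$, Pinsker's inequality gives $\sum_i\lambda_i\|h_i-1\|_1\le\sqrt{2\mathcal H}\le1$. So the functions $\tilde h_i=\min(h_i,1)$ satisfy $\sum_i\lambda_i(\tilde h_i)_\Omega\ge1/2$. By Lemma \ref{transport} with $p=1$,
\[ \mathcal D(\beta_0)\ge\sum_i\lambda_i(f_i\tilde h_i)_\Omega\ge\frac12\min_i(f_i)_\Omega-\mathcal A. \]
Finally, $\|u-u_\Omega\|_1\le2\min_i(f_i)_\Omega\le4\mathcal D(\beta_0)+4\mathcal A$. Letting $\varepsilon\to0$ proves (\ref{l1}).
\end{proof}

\section{Bramble--Hilbert lemma and PINN residuals}\label{resid}
We now pass to higher derivatives. Let $T_z^\sigma u$ be the Taylor polynomial of $u$ at $z$ of degree $\sigma-1$. We average it as in \cite{ds}, but over the whole domain:
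\[ \mathcal P_\sigma u(x):=\frac1{|\Omega|}\int_\Omega T_z^\sigma u(x)\,dz. \]
This operator is linear, and it depends neither on $p$ nor on the norms.

\begin{theorem}\label{thbh}
Let $1\le p\le\infty$, $u\in W^{\sigma,p}(\Omega;Y)$, and let $\kappa$ be as in Theorem \ref{thpoinc}. For $0\le\nu<\sigma$,
\[ \|D^\nu(u-\mathcal P_\sigma u)\|_p\le e_\nu:=\kappa\,\frac{d^{\sigma-\nu}}{(\sigma-\nu-1)!}\,\|D^\sigma u\|_p. \]
\end{theorem}
\begin{proof}
Let $u$ be smooth. Consider the map $U(z)=T_z^\sigma u$ with values in the Banach space $C(\overline\Omega;Y)$. When we differentiate in $z$, the sum telescopes:
\[ \big(DU(z)v\big)(x)=\frac{D^\sigma u(z)[v,x-z,\dots,x-z]}{(\sigma-1)!}. \]
Hence $\|DU(z)\|\le d^{\sigma-1}\|D^\sigma u(z)\|/(\sigma-1)!$ for $z\in\Omega$. Also, $u(x)-\mathcal P_\sigma u(x)$ is the value of the polynomial $U(x)-U_\Omega$ at the point $x$. Therefore $\|u-\mathcal P_\sigma u\|_p\le\|U-U_\Omega\|_p$, and Theorem \ref{thpoinc} proves the case $\nu=0$.

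For $\nu>0$, apply this case to $D^\nu u$, which takes values in the space of $\nu$-linear maps, and use $D^\nu\mathcal P_\sigma u=\mathcal P_{\sigma-\nu}D^\nu u$.
\end{proof}

\begin{remark}
Take the Euclidean norm, $Y=\R$, $p=2$, $\nu=0$ and $m\ge\sigma$. For the usual seminorm $|u|_{W^{\sigma,2}}$, the constant in \cite{verfurth,gz} is $\pi^{-\sigma}\sqrt{\sigma!}\,d^\sigma$. Since $\|D^\sigma u\|^2\le\sigma!\sum_{|\alpha|=\sigma}|\partial^\alpha u|^2$, Theorem \ref{thbh} gives $3.23\,\sigma d^\sigma/\sqrt{\sigma!}$ for the same seminorm.
\end{remark}

\begin{remark}
If the unit ball of $\|\cdot\|_E$ is $\overline\Omega-\overline\Omega$, then $d=1$ and the estimate is affine invariant. The logarithm of the dimension appears once, whatever the order $\sigma$.
\end{remark}

Consider the problem
\begin{equation}\label{pde}
\mathcal F(x,u,Du,D^2u)=0\ \text{ in }\Omega,\qquad u=u_0\ \text{ on }\Gamma=\partial\Omega,
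\end{equation}
where $Y=\R^n$ carries any norm. Let $\mathcal F$ be continuous and $\Lambda$-Lipschitz in its last three arguments, with respect to the sum of their operator norms. For instance, the scalar Bellman operator $\sup_\alpha\tr(a_\alpha D^2u)$ with $a_\alpha\ge0$ and $\tr a_\alpha\le\Lambda$ has this property for the Euclidean norm. The residuals of a network $\hat u$ are
\[ \mathcal R_{eq}=\mathcal F(x,\hat u,D\hat u,D^2\hat u),\qquad\mathcal R_{bn}=\hat u|_\Gamma-u_0. \]
On $\Gamma$ we use the probability measure $d\omega=(x-x_0)\cdot\mathbf n\,d\Gamma/(m|\Omega|)$, where $x_0\in\Omega$ and $\mathbf n$ is the outer normal. For a cube or a ball centered at $x_0$, this is the normalized surface measure.

\begin{theorem}
Let $\sigma\ge3$, $1\le p<\infty$, and let $u\in W^{\sigma,p}(\Omega;Y)$ solve (\ref{pde}). For every $\varepsilon>0$, there is a tanh network with one hidden layer of width $N=\binom{m+\sigma-1}{\sigma-1}$ such that
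\[ \|\mathcal R_{eq}\|_p\le\Lambda(e_0+e_1+e_2)+\varepsilon,\qquad
\|\mathcal R_{bn}\|_{L^p(\omega)}\le e_0+\frac dm\,e_1+\varepsilon. \]
\end{theorem}
\begin{proof}
We use a standard emulation of polynomials. Choose $b$ with $\tanh^{(j)}(b)\ne0$ for $0\le j<\sigma$, and points $a_1,\dots,a_N$ unisolvent for polynomials of degree less than $\sigma$. For each multi-index $\alpha$ with $|\alpha|<\sigma$, there are numbers $c_i$ such that $\sum_ic_ia_i^{\iota}=\delta_{\alpha\iota}$ for all $|\iota|<\sigma$. By Taylor's formula,
\[ \delta^{-|\alpha|}\sum_ic_i\tanh(b+\delta a_i\cdot x)\to\frac{\tanh^{(|\alpha|)}(b)}{\alpha!}x^\alpha\quad\text{in }C^2(\overline\Omega),\quad\delta\to0. \]
So networks of width $N$ approximate $\mathcal P_\sigma u$ in $C^2(\overline\Omega)$. The first bound now follows from Theorem \ref{thbh} and the Lipschitz property of $\mathcal F$. The second follows from Theorem \ref{thbh} and Lemma \ref{trace}.
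\end{proof}

\begin{remark}
Take the Euclidean norm. Suppose that $d$ and $\Lambda$ are bounded, and that $\|D^\sigma u\|_p\le M^\sigma$ for all $\sigma$, uniformly in $m$. Then the order $\sigma$ needed for a given accuracy does not depend on $m$, and the width $N\le(m+1)^{\sigma-1}$ is polynomial in $m$. We give no bound on the weights.
\end{remark}

\section{Sharpness examples}\label{sharp}
All examples use the Euclidean norm.

\begin{example}
The constant $\pi$ in Corollary \ref{segment} is optimal up to a factor of $2$. Let $\Omega$ be the unit ball, $m\ge2$, and $w=1/|x|$. Then $w_\Omega=m/(m-1)$. Along any path, $\int w(\gamma)|\gamma'|ds$ is at least the angle between the endpoints. For independent uniform endpoints, the mean angle is $\pi/2$.
\end{example}

\begin{example}
Corollary \ref{flow} is optimal up to a factor of $2$ for every even log-concave measure. Indeed, if $\gamma(1)=-\gamma(0)$, then Wirtinger's inequality gives $\int_0^1|\gamma'|^2ds\ge\pi^2\int_0^1|\gamma|^2ds$. So every generalized incompressible flow with these endpoints has action at least $\pi^2\tr\Sigma$.
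\end{example}

\begin{example}
Let $\Omega$ be a thin cone with vertex $0$ and base in the plane $x_1=1$, and let $u=x_1^\sigma/\sigma!$. Then $d$ is arbitrarily close to $1$, $\|D^\sigma u\|=1$, and
\[ |u(0)-\mathcal P_\sigma u(0)|=\frac{m}{(m+\sigma)\,\sigma!}. \]
Thus no bound for $\mathcal P_\sigma$ that is uniform in $m$ and $p$ can have a constant below $d^\sigma/\sigma!$. Other polynomials gain at most an exponential factor. Indeed, by the Korkin--Zolotarev theorem, the distance in $\|\cdot\|_p$ from $x^\sigma/\sigma!$ to polynomials of lower degree on $(0;d)$ is at least $(d/4)^\sigma/\sigma!$.
\end{example}

\section{Conclusion}
We constructed, for every log-concave measure, a random path with constant marginal law, independent endpoints and velocity dominated by a conditionally Gaussian vector. It gives a Poincar\'e inequality with a universal constant for all convex domains and all Banach targets. Applied to the field of Taylor polynomials, this inequality yields a dimension-free Bramble--Hilbert lemma with factorial decay, and from it bounds on PINN residuals.

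Two questions remain unresolved. The best universal constant in the segment inequality lies between $\pi/2$ and $\pi$, and we have not determined it. For arbitrary norms on $\R^m$, we do not know whether the factor $\ln m$ is necessary.

\appendix
\section{Function spaces and auxiliary lemmas}
The space $W^{\sigma,p}(\Omega;Y)$ is the Sobolev--Bochner space. For $p<\infty$, restrictions of smooth maps $\R^m\to Y$ are dense in it, by dilation about an interior point and mollification. The operator $\mathcal P_\sigma$ is continuous on this space. Our inequalities for $p=\infty$ follow by letting $p\to\infty$, so it suffices to prove them for smooth maps. Below, $p'$ is the conjugate exponent.

The first two lemmas use standard transport arguments, as in \cite{mccann,cnv}.

\begin{lemma}\label{transport}
For a Lipschitz $f:\Omega\to\R$ and $0\le h\in L^{p'}(\Omega)$,
\[ |(fh)_\Omega-f_\Omega h_\Omega|\le d\,\|Df\|_p\|h\|_{p'}. \]
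\end{lemma}
\begin{proof}
Let $h_s$, $0\le s\le1$, be the displacement interpolation between $h$ and the constant $h_\Omega$. By McCann's displacement convexity \cite{mccann}, $\|h_s\|_{p'}\le\max(\|h\|_{p'},h_\Omega)=\|h\|_{p'}$. Particles move along segments in $\Omega$ of $E$-length at most $d$. So the left-hand side is at most $d\int_0^1(\|Df\|h_s)_\Omega\,ds$, and H\"older's inequality applies.
\end{proof}

\begin{lemma}\label{entropy}
If $h$ is Lipschitz and positive on $\overline\Omega$, with $h_\Omega=1$, then
\[ (h\ln h)_\Omega\le m\ln\big(1+d\|Dh\|_1/m\big). \]
\end{lemma}
\begin{proof}
Let $F$ be the Brenier map from $h\,dx$ to $dx$ on $\Omega$. Almost everywhere, $\det DF=h$, and so $\tr DF\ge mh^{1/m}$. The distributional divergence of $F$ is at least $\tr DF$.

Let $\chi=\min(1,\mathrm{dist}(\cdot,\Gamma)/\delta)$. This function is concave on $\Omega$, so $\nabla\chi(x)\cdot(F(x)-x)\ge\chi(F(x))-\chi(x)\ge-1$. Testing the divergence of $F-x$ against $\chi h$ gives
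\[ m\int_\Omega\chi h\,(h^{1/m}-1)\,dx\le d\int_\Omega\|Dh\|\,dx+\int_{\{\chi<1\}}h\,dx. \]
Letting $\delta\to0$, we obtain $(h^{1+1/m})_\Omega\le1+d\|Dh\|_1/m$. By Jensen's inequality, $(h\ln h)_\Omega\le m\ln(h^{1+1/m})_\Omega$.
\end{proof}

\begin{lemma}\label{trace}
For $1\le p<\infty$ and $u\in W^{1,p}(\Omega;Y)$,
\[ \|u\|_{L^p(\omega)}\le\|u\|_p+\frac dm\|Du\|_p. \]
\end{lemma}
\begin{proof}
The divergence theorem for $(x-x_0)\|u\|_Y^p$ and H\"older's inequality give
\[ \|u\|_{L^p(\omega)}^p\le\|u\|_p^p+p\|u\|_p^{p-1}\frac dm\|Du\|_p\le\Big(\|u\|_p+\frac dm\|Du\|_p\Big)^p.\qedhere \]
\end{proof}

\end{document}
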